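\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hS}{\hat S}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\MMSE}{MMSE}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal denoising of rectangular matrices:\\ a short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a large, rotationally invariant rectangular matrix from
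an observation in Gaussian noise. Troiani, Erba, Krzakala, Maillard and
Zdeborov\'a derived the Bayes-optimal denoiser and its mean-square error from the
asymptotics of the rectangular Harish-Chandra--Itzykson--Zuber integral. We give
a short and complete proof of both formulas that uses neither spherical integrals
nor large deviations. The posterior mean is the gradient of an invariant convex
function, so it preserves the order of the singular values. By Helly's selection
theorem, its limit is then determined by averages, and these are computed by
Gaussian integration by parts. The spectrum of the signal may have atoms and
unbounded support. The asymptotics of the spherical integral attached to the
denoising problem follow as a corollary.
\end{abstract}

\section{Introduction}

This paper is about estimating a random matrix $S\in\R^{m\times p}$ from a copy
$Y$ corrupted by additive Gaussian noise, when $m$ and $p$ are large and
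comparable. The law of $S$ is known and is invariant under rotations on both
sides. Its rank may be proportional to $m$, as it is in extensive-rank matrix
factorization. The best estimator in mean square is the posterior mean, an
integral in $mp$ dimensions. Troiani et al.\ \cite{TEKMZ} found that it
asymptotically reduces to applying one explicit scalar function to the singular
values of $Y$, and they computed its error.

By symmetry, the posterior mean keeps the singular vectors of $Y$ and replaces
each singular value $y_i$ by a number $s_i$. Integration by parts gives the limit
of $\frac1m\sum_i s_if(y_i)$ for suitable test functions $f$. This does not
settle the problem. Each $s_i$ depends on the whole spectrum, and the sequence
$(s_i)$ could oscillate from one index to the next. Test functions would not
detect such oscillations, but the posterior mean would then beat every fixed
scalar rule. Our proof rests on the observation that convexity rules this out:
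the $s_i$ are in the same order as the $y_i$.

\subsection{Definition of the model}

Let $p=p(m)\ge m$ with $p/m\to R\in[1,\infty)$, and put $\alpha=R-1$. Given a
noise level $\Delta>0$, we observe
\begin{equation}\label{eq.model}
 Y=S+\sqrt t\,W,\qquad t=\Delta/\sqrt R,
\end{equation}
where $W$ is independent of $S$ and has i.i.d.\ $\mathcal N(0,1/m)$ entries. For
$p=Rm$ the noise entries have variance $\Delta/\sqrt{mp}$, which is the model of
\cite{TEKMZ}, where $R$ is called $R_1$.

We write $\langle A,B\rangle=\Tr(AB^T)$, and $\|\cdot\|_2$, $\|\cdot\|_\op$ for
the Frobenius and operator norms. If $A$ has singular values $a_1,\dots,a_m$, let
$\hat\sigma(A)=\frac1{2m}\sum_i(\delta_{a_i}+\delta_{-a_i})$. We assume
throughout:
\begin{itemize}
\item[(A1)] $USV$ has the same law as $S$ for all $U\in\mathcal O(m)$ and
$V\in\mathcal O(p)$.
\item[(A2)] $\E\|S\|_2^2=O(m)$, and $\hat\sigma(S)$ converges weakly, in
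probability, to a deterministic probability measure $\nu$.
\end{itemize}
These hypotheses are implied by those of \cite{TEKMZ}, which also asks that the
singular values be of order one and that $\nu$ have a density.

Since $Y$ has a density, almost surely its singular value decomposition is
$Y=\sum_iy_iu_iv_i^T$ with $0<y_1<\dots<y_m$. For a scalar function $f$ we set
$f(Y)=\sum_if(y_i)u_iv_i^T$. The optimal estimator and its error are
\[
 \hS(Y)=\E[S\mid Y],\qquad \MMSE_m=\frac1{\sqrt{mp}}\,\E\|S-\hS(Y)\|_2^2 .
\]

\subsection{Main results}

The measure $\hat\sigma(Y)$ converges to a deterministic symmetric law $\sigma_t$.
This law has a bounded density $\rho_t$, and the principal value
\[
 h_t(x)=\mathrm{p.v.}\!\int\frac{\rho_t(y)}{x-y}\,dy
\]
exists for every $x\ne0$ (Fact~\ref{fact.DS} and Lemma~\ref{lem.reg} below). The
next two theorems are Results 1 and 2 of \cite{TEKMZ}.

\begin{theorem}[Optimal estimator]\label{thm.est}
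For every $m$, the optimal estimator has the form $\hS(Y)=\sum_is_iu_iv_i^T$.
Moreover,
\begin{equation}\label{eq.est}
 \lim_{m\to\infty}\frac1m\,\E\|\hS(Y)-\xi(Y)\|_2^2=0,\qquad\text{where}\quad
 \xi(y)=y-\frac{2\Delta}{\sqrt R}\left[\frac{R-1}{2y}+h_t(y)\right].
\end{equation}
\end{theorem}

By the orthogonality property of conditional expectation, \eqref{eq.est} says
exactly that $(mp)^{-1/2}\,\E\|S-\xi(Y)\|_2^2=\MMSE_m+o(1)$. Thus $\xi(Y)$ is
asymptotically optimal among all estimators.

\begin{theorem}[MMSE]\label{thm.mmse}
The integrals in
\[
 \cE(t)=\iint\log|x-y|\,d\sigma_t(x)\,d\sigma_t(y)+(R-1)\int\log|x|\,d\sigma_t(x)
\]
converge absolutely, $\cE$ is continuously differentiable, and for every
$\Delta>0$
\begin{equation}\label{eq.mmse}
 \lim_{m\to\infty}\MMSE_m
 =\Delta-\frac{2\Delta^2}{R}\,\frac{\partial}{\partial\Delta}\,
 \cE\bigl(\Delta/\sqrt R\bigr).
\end{equation}
\end{theorem}

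Both theorems are proved in Section~\ref{sec.proof}. In Section~\ref{sec.hciz} we
deduce from them the asymptotics of the rectangular
Harish-Chandra--Itzykson--Zuber (HCIZ) integral
\[
 \cI_m(A,B;\tau)=\int e^{\tau m\langle UAV,B\rangle}\,dU\,dV,
\]
where $dU$ and $dV$ are the Haar probability measures on $\mathcal O(m)$ and
$\mathcal O(p)$.

\begin{corollary}[HCIZ integral]\label{cor.hciz}
Let $A\in\R^{m\times p}$ be deterministic, with $\hat\sigma(A)\to\nu$ and
$\|A\|_2^2/m\to M<\infty$, and let $B=A+\sqrt t\,W$. Then, in $L^2$,
\[
 \frac2{m^2}\log\cI_m(A,B;1/t)\longrightarrow
 \frac{2M}t+R\log t-2\cE(t)+2\cE_0,
\]
where $\cE_0$ is the value of $\cE(1)$ for $\nu=\delta_0$, and so depends only
on $R$.
\end{corollary}

As $\|B\|_2^2/m\to M+Rt$, this is the formula of \cite[Result 3]{TEKMZ} at
$\tau=1/t$, with its additive constant identified. This value of $\tau$ is the
one that occurs in denoising, and we make no claim about other values.

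\subsection{Related works}

The denoiser for symmetric matrices is due to Bun et al.\ \cite{BABP}. There are
three earlier approaches to its optimality and to that of its rectangular
version. We have not found a complete proof of Theorem~\ref{thm.est} among them.
Numbered statements below refer to the arXiv versions.

The first approach \cite{MKMZ,TEKMZ} computes the limiting free entropy and
differentiates it. In the rectangular case it needs the asymptotics of $\cI_m$,
which Guionnet and Huang \cite{GH} obtain from a large deviation principle for
the Dyson Bessel process. It also needs a Laplace argument on spectral measures,
the solution of a hydrodynamic variational problem, and an exchange of limit and
derivative. The authors of \cite{TEKMZ} state that they do not justify every
step. For Hermitian spherical integrals, Belinschi, Guionnet and Huang
\cite[Section 2.3]{BGH} differentiate the limit rigorously, using convexity on
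top of the large deviation theory. We use convexity at finite $m$, and the limit
of the free entropy plays no role.

The second approach uses resolvent traces, following \cite{LP,BBP}, and is the
closest to ours. Pourkamali and Macris \cite[Theorem 2]{PM} prove, for signals of
bounded operator norm, the trace relation that underlies our
Lemma~\ref{lem.avg}. They pass from traces to individual singular values by an
approximation \cite[Eq.~(9)]{PM}. In the symmetric case, the corresponding
optimality statement is taken as a hypothesis in \cite[Assumption 2]{PBM}.
Monotonicity supplies this step, and it requires the trace relation only at a
fixed distance from the real axis and with no rate. The idea of recovering the
spherical integral from the MMSE, used in Section~\ref{sec.hciz}, is from
\cite{PBM}.

The third approach, due to Semerjian \cite{Sem}, uses second-order freeness. It
gives optimality for symmetric matrices among polynomial estimators, with the
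degree sent to infinity after the dimension.

Our individual ingredients are classical. That gradients of invariant convex
functions preserve the order of singular values belongs to the theory in
\cite{Lewis}. The identity \eqref{eq.debruijn} below is the rectangular form of
Voiculescu's relation between free entropy and free Fisher information
\cite{Voi}, and a version of it appears in \cite[Section 4]{TEKMZ}. He et al.\
\cite[Lemma 3]{He} recently showed from the fixed-point equation that the
\emph{limiting} function $\xi$ is nondecreasing on the support; they quote its
optimality from \cite{TEKMZ}. What we believe to be new is the use of
monotonicity at finite $m$ to prove optimality.

\section{Derivation of the optimal estimator and its performance}\label{sec.proof}

Besides textbook material, we quote three standard facts. None of them involves
the posterior distribution. For $\Im z>0$ let $g_t(z)=\int(z-x)^{-1}d\sigma_t(x)$.

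\begin{fact}[{\cite[Theorem 1.1]{DS1}}]\label{fact.DS}
Under (A2), $\hat\sigma(Y)$ converges weakly, in probability, to a probability
measure $\sigma_t$ that depends only on $\nu$, $R$ and $t$. For $\Im z>0$,
\begin{equation}\label{eq.DS}
 g_t(z)=\int\frac{d\nu(\lambda)}{\omega_2-\lambda^2/\omega_1},\qquad
 \omega_1=z-tg_t(z),\qquad \omega_2=\omega_1-\frac{t\alpha}z .
\end{equation}
\end{fact}

In the notation of \cite{DS1}, take $c=1/R$ and $\sigma^2=tR$. The Stieltjes
transform $\mathsf m$ used there satisfies $g_t(z)=-z\,\mathsf m(z^2)$. The
theorem is stated for almost sure convergence, and the version in probability
follows by taking subsequences.

\begin{fact}[Second-order Stein formula, {\cite[Section 2]{BZ}}]\label{fact.stein}
Let $X\sim\mathcal N(0,vI_n)$, and let $F:\R^n\to\R^n$ be smooth, bounded and
Lipschitz. Then
\[
 \E\bigl|\langle X,F(X)\rangle-v\dv F(X)\bigr|^2
 \le v\,\E|F(X)|^2+v^2\,\E\sum_{j,k}|\partial_jF_k(X)|^2 .
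\]
\end{fact}

This comes from integrating by parts twice. It extends to complex-valued $F$ by
treating real and imaginary parts separately.

\begin{fact}\label{fact.norm}
$\|W\|_\op\to1+\sqrt R$ in $L^2$.
\end{fact}

Convergence in probability follows from \cite{Geman}, and the variance is at most
$1/m$ by the Gaussian Poincar\'e inequality.

Two further lemmas ensure that $\xi$ is well defined and that its pole at the
origin is harmless. Their short proofs are in Appendices~\ref{app.reg}
and~\ref{app.small}.

\begin{lemma}\label{lem.reg}
We have $|g_t|\le t^{-1/2}$, and $\sigma_t$ has a density
$\rho_t\le1/(\pi\sqrt t)$. For $x\neq0$,
\[
 \lim_{\eta\downarrow0}g_t(x+i\eta)=h_t(x)-i\pi\rho_t(x),
\]
and this limit is jointly continuous in $t>0$ and $x\ne0$.
\end{lemma}

\begin{lemma}\label{lem.small}
If $\alpha>0$, then $\limsup_m\E\,y_1^{-4}<\infty$.
\end{lemma}

From now on we write
\[
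 b_t(x)=\frac\alpha x+2h_t(x),\qquad\text{so that}\qquad \xi(x)=x-t\,b_t(x).
\]

\subsection{The posterior mean preserves order}

\begin{lemma}\label{lem.order}
Almost surely, $\hS(Y)=\sum_is_iu_iv_i^T$ with $s_1\le s_2\le\dots\le s_m$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $S$. By Bayes' formula, $\hS=\nabla\psi$, where
\[
 \psi(Y)=\frac tm\log\int
 \exp\Bigl[\frac mt\Bigl(\langle S,Y\rangle-\tfrac12\|S\|_2^2\Bigr)\Bigr]dP(S).
\]
The function $\psi$ is smooth, and it is convex by H\"older's inequality. By
(A1), $\psi(UYV)=\psi(Y)$, and hence $\hS(UYV)=U\hS(Y)V$. We may therefore take
$Y$ diagonal, with entries $y_1,\dots,y_m$.

Change the sign of column $j$ and, if $j\le m$, also of row $j$. This fixes $Y$,
so it fixes $\hS(Y)$. It also reverses the sign of every entry $(i,j)$ with
$i\ne j$. Thus $\hS(Y)$ is diagonal, with entries that we call $s_1,\dots,s_m$.

Now let $Y'$ be obtained by exchanging rows $i,j$ and columns $i,j$. This
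exchanges $y_i$ with $y_j$, and $s_i$ with $s_j$. Since $\psi$ is convex,
\[
 0\le\langle\hS(Y)-\hS(Y'),\,Y-Y'\rangle=2(s_i-s_j)(y_i-y_j).\qedhere
\]
\end{proof}

Put $\beta_i=(y_i-s_i)/t$. Our goal is to show that $\beta_i$ is close to
$b_t(y_i)$. From $Y-\hS(Y)=\sqrt t\,\E[W\mid Y]$ we get
\begin{equation}\label{eq.beta}
 \beta_i=t^{-1/2}\,\E[u_i^TWv_i\mid Y],\qquad
 \max_i|\beta_i|\le K_m:=t^{-1/2}\,\E\bigl[\|W\|_\op\bigm|Y\bigr].
\end{equation}
By Fact~\ref{fact.norm}, $K_m$ converges in $L^2$ to $L_t:=(1+\sqrt R)/\sqrt t$.

\subsection{Averages of the singular values of the posterior mean}

Our test function is $f_z(x)=x/(z^2-x^2)$, the odd part of $x\mapsto1/(z-x)$.

\begin{lemma}\label{lem.avg}
For each $z$ with $\Im z>0$,
\[
 \frac1m\sum_i\beta_if_z(y_i)\longrightarrow g_t(z)^2+\frac{\alpha\,g_t(z)}z
 \qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Let $G=(z^2-YY^T)^{-1}$ and $F(Y)=f_z(Y)=GY$. The derivative of $F$ in the
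direction $H$ is
\[
 GH+GH(Y^TGY)+(GY)H^T(GY).
\]
The operator norms of $G$, $GY$ and $Y^TGY$ are bounded in terms of $z$ alone.
Hence $\|F\|_2^2=O(m)$, and the squared moduli of the entries of the Jacobian of
$F$ sum to $O(m^2)$, uniformly in $Y$. Taking the trace of the derivative, and
using $\Tr(Y^TGY)=z^2\Tr G-m$, we find
\[
 \dv F=p\Tr G+\Tr G\,\Tr(Y^TGY)+\Tr(FF^T)=(z\Tr G)^2+(p-m)\Tr G+O(m).
\]
Now $\frac zm\Tr G$ is the Stieltjes transform of $\hat\sigma(Y)$. So
$m^{-2}\dv F(Y)$ converges in probability to $g_t(z)^2+\alpha g_t(z)/z$.

Apply Fact~\ref{fact.stein} conditionally on $S$, with $X=\sqrt t\,W$ and
$v=t/m$. Its right-hand side is $O(1)$. Dividing by $(mt)^2$ gives
\[
 \E\left|\frac{\langle W,F(Y)\rangle}{m\sqrt t}-\frac{\dv F(Y)}{m^2}\right|^2
 =O(m^{-2}).
\]
Conditional expectation given $Y$ is a contraction in $L^2$. It leaves the second
term unchanged, and by \eqref{eq.beta} it turns the first into
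$\frac1m\sum_i\beta_if_z(y_i)$.
\end{proof}

\subsection{Explicit form of the optimal estimator}

\begin{proof}[Proof of Theorem~\ref{thm.est}]
The first assertion is contained in Lemma~\ref{lem.order}. For $q\in(0,1)$ set
$y^m(q)=y_{\lceil mq\rceil}$ and $\beta^m(q)=\beta_{\lceil mq\rceil}$. Let $Q$ be
the quantile function of $|x|$ under $\sigma_t$. Since $\sigma_t$ has no atoms,
$Q>0$ and $\sigma_t([-Q(q),Q(q)])=q$. Realize all the matrices on one probability
space. We claim that
\begin{equation}\label{eq.claim}
 y^m\to Q\quad\text{and}\quad\beta^m\to b_t(Q)\qquad
 \text{in measure for }\mathbb P\otimes dq .
\end{equation}

We have countably many limits in probability: $\hat\sigma(Y)\to\sigma_t$,
$K_m\to L_t$, and Lemma~\ref{lem.avg} for $z$ with rational coordinates. Every
subsequence has a further one along which they all hold almost surely, and it is
enough to prove \eqref{eq.claim} along the latter. Fix an outcome for which they
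hold. Then $y^m\to Q$ almost everywhere, by convergence of quantiles.

The functions $y^m-t\beta^m$ are nondecreasing by Lemma~\ref{lem.order}, and they
form a bounded sequence at each $q$. By Helly's selection theorem, every
subsequence has a further one along which they converge pointwise. Along it,
$\beta^m$ converges almost everywhere to a function bounded by $L_t$. Because $q$
is a continuous function of $Q(q)$, this limit can be written $\tilde b(Q)$, with
$\tilde b$ odd, Borel, and bounded by $L_t$. Symmetry and dominated convergence
give
\[
 \int\frac{\tilde b(x)\rho_t(x)}{z-x}\,dx
 =\int_0^1\tilde b(Q)f_z(Q)\,dq
 =\lim\int_0^1\beta^mf_z(y^m)\,dq
 =g_t(z)^2+\frac{\alpha\,g_t(z)}z .
\]
This holds for rational $z$, and so for all $z$ in the upper half-plane by
continuity. Put $z=x+i\eta$, take imaginary parts, and let $\eta\downarrow0$.
Stieltjes inversion on the left and Lemma~\ref{lem.reg} on the right yield
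\[
 -\pi\,\tilde b(x)\rho_t(x)=-\pi\Bigl(2h_t(x)+\frac\alpha x\Bigr)\rho_t(x)
 \qquad\text{for almost every }x .
\]
Thus $\tilde b=b_t$ holds $\sigma_t$-almost everywhere, whichever subsequence
Helly's theorem selected. It follows that $\beta^m\to b_t(Q)$ in Lebesgue measure
for the fixed outcome. Integrating over outcomes proves \eqref{eq.claim}. We have
also shown that
\begin{equation}\label{eq.bbound}
 |b_t|\le L_t\qquad\sigma_t\text{-almost everywhere.}
\end{equation}

Since $b_t$ is continuous on $(0,\infty)$, \eqref{eq.claim} implies that
$\beta^m-b_t(y^m)\to0$ in measure. This difference is bounded in absolute value
by $K_m+2t^{-1/2}+\alpha/y_1$. The square of this bound is uniformly integrable
for large $m$, by the $L^2$ convergence of $K_m$ and Lemma~\ref{lem.small}.
Therefore
\[
 \frac1m\,\E\|\hS(Y)-\xi(Y)\|_2^2
 =t^2\,\E\int_0^1|\beta^m-b_t(y^m)|^2\,dq\longrightarrow0.\qedhere
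\]
\end{proof}

\begin{remark}
The convergence is uniform in the bulk: if $\rho_t>0$ on a compact interval
$I\subset(0,\infty)$, then $\max_{i:\,y_i\in I}|s_i-\xi(y_i)|\to0$ in
probability. To see this, divide a slightly larger such interval into pieces of
small length $\epsilon$. With probability tending to one, each piece contains a
fraction of the $y_j$ bounded away from zero, and so by \eqref{eq.est} contains
one with $|s_j-\xi(y_j)|\le\epsilon$. Every $y_i\in I$ has such a point within
$2\epsilon$ on each side. Lemma~\ref{lem.order} and the continuity of $\xi$ give
the claim.
\end{remark}

\subsection{Explicit form of the MMSE}

\begin{proof}[Proof of Theorem~\ref{thm.mmse}]
The law $\sigma_t$ has a bounded density, and it has a finite second moment by
(A2) and Fatou's lemma. So the integrals in $\cE(t)$ converge absolutely.

Let $J(t)=\int b_t^2\,d\sigma_t$. We have $\hS(Y)-S=\sqrt t\,(W-\E[W\mid Y])$.
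Pythagoras' theorem, \eqref{eq.claim} and the bound $|\beta^m|\le K_m$ give
\begin{equation}\label{eq.mmseJ}
 \frac1m\,\E\|S-\hS(Y)\|_2^2=\frac{tp}m-\frac{t^2}m\,\E\sum_i\beta_i^2
 \longrightarrow tR-t^2J(t).
\end{equation}
Hence $\MMSE_m\to\Delta-\Delta^2R^{-3/2}J(t)$. Since
$\partial_t=\sqrt R\,\partial_\Delta$, it remains to show that $J$ is continuous
and that
\begin{equation}\label{eq.debruijn}
 \cE'(t)=\tfrac12J(t).
\end{equation}
By Lemma~\ref{lem.reg} and Scheff\'e's lemma, $t\mapsto\rho_t$ is continuous in
$L^1(\R)$. By Lemma~\ref{lem.reg} and \eqref{eq.bbound}, so are
$t\mapsto b_t\rho_t$ and $t\mapsto b_t^2\rho_t$. In particular $J$ is continuous.

Now vary $t$ in \eqref{eq.model}, keeping $S$ and $W$ fixed. Each $y_i$ is
locally Lipschitz in $t$. Its derivative is $u_i^TWv_i/(2\sqrt t)$ whenever it is
simple and nonzero, which almost surely is the case for almost every $t$. Let
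$\phi\in C^1(\R)$ be even with bounded derivative. By \eqref{eq.beta}, for
$0<t_0<t_1$,
\[
 \Bigl[\frac1m\,\E\sum_i\phi(y_i)\Bigr]_{t=t_0}^{t=t_1}
 =\frac12\int_{t_0}^{t_1}\frac1m\,\E\sum_i\beta_i\,\phi'(y_i)\,dt .
\]
Let $m\to\infty$. On the left we use Fact~\ref{fact.DS} and $\E\|Y\|_2^2=O(m)$.
On the right we use \eqref{eq.claim}, the bound in \eqref{eq.beta}, and dominated
convergence. The limiting integrand is continuous in $t$, so
\begin{equation}\label{eq.transport}
 \frac d{dt}\int\phi\,d\sigma_t=\frac12\int b_t\,\phi'\,d\sigma_t .
\end{equation}

For $\eta>0$ let $\ell(x)=\log|x+i\eta|$, and define $\cE_\eta$ like $\cE$ with
$\ell$ in place of $\log|\cdot|$. Applying \eqref{eq.transport} to
$\phi=\ell*\sigma_{t'}$ shows that the symmetric function
$(t,t')\mapsto\iint\ell(x-y)\,d\sigma_t(x)\,d\sigma_{t'}(y)$ has the jointly
continuous partial derivative
$\frac12\int b_t(x)\Re g_{t'}(x+i\eta)\,d\sigma_t(x)$ with respect to $t$. The
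chain rule, together with \eqref{eq.transport} for $\phi=\ell$, gives
\[
 \cE_\eta(t_1)-\cE_\eta(t_0)=\frac12\int_{t_0}^{t_1}\!\!\int b_t(x)\,
 \Re\Bigl[2g_t(x+i\eta)+\frac\alpha{x+i\eta}\Bigr]\,d\sigma_t(x)\,dt .
\]
Let $\eta\downarrow0$. On the left, $\cE_\eta\to\cE$ by monotone convergence. On
the right, the real part tends to $b_t(x)$, and its modulus is at most
$2t^{-1/2}+\alpha/|x|\le4t^{-1/2}+|b_t(x)|$. By \eqref{eq.bbound} and dominated
convergence, $\cE(t_1)-\cE(t_0)=\frac12\int_{t_0}^{t_1}J(t)\,dt$. This proves
\eqref{eq.debruijn}.
\end{proof}

\section{Specific priors}

The main example of \cite{TEKMZ} is the Gaussian factorized prior
$S=X_1X_2/(\sqrt r\,\sqrt[4]{mp})$. Here $X_1\in\R^{m\times r}$ and
$X_2\in\R^{r\times p}$ are independent standard Gaussian matrices, and
$r/m\to R_2>0$. Assumption (A1) holds because the factors are invariant, and
$\E\|S\|_2^2=\sqrt{mp}$. The convergence of $\hat\sigma(S)$ follows from the
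Marchenko--Pastur theorem in the form of \cite{SB}, applied first to $X_2X_2^T$
and then to $X_1(X_2X_2^T)X_1^T$. Both theorems therefore hold for every $R_2$.
This includes $R_2<1$, where $\nu$ has an atom at zero and the finite-entropy
hypothesis of \cite[Theorem 1.1]{GH} fails.

As a check on the constants, let $S$ have i.i.d.\ $\mathcal N(0,(mp)^{-1/2})$
entries and let $p=Rm$. Then $\hS(Y)=Y/(1+\Delta)$, so
$b_t(x)=\sqrt R\,x/(1+\Delta)$ on the support. Since
$\int x^2d\sigma_t=\sqrt R\,(1+\Delta)$, we get $J(t)=R^{3/2}/(1+\Delta)$. The
limit $\Delta-\Delta^2R^{-3/2}J(t)$ is then $\Delta/(1+\Delta)$, the error of the
scalar Gaussian channel.

\section{Asymptotics of the HCIZ integral}\label{sec.hciz}

Nothing in this section is needed for Theorems~\ref{thm.est} and~\ref{thm.mmse}.
We use the I-MMSE theorem \cite{GSV}: if $X$ is a square-integrable random vector
and $N$ is an independent standard Gaussian vector, then the mutual information
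between $X$ and $\sqrt\gamma X+N$ equals
$\frac12\int_0^\gamma\E\bigl|X-\E[X\mid\sqrt\theta X+N]\bigr|^2d\theta$.

\begin{proof}[Proof of Corollary~\ref{cor.hciz}]
Take $S=UAV$ with $U,V$ independent and Haar distributed. Then (A1) and (A2)
hold. Write $Y_r=S+\sqrt r\,W$. The singular values of $Y_t$ have the same law as
those of $B$. The conditional density of $Y_t$ given $S$, divided by its marginal
density, is $e^{(m/t)\langle S,Y_t\rangle}/\cI_m(A,Y_t;1/t)$. Taking the expected
logarithm and applying the I-MMSE theorem with $\gamma=m/t$, we obtain
\[
 \frac{2\|A\|_2^2}{mt}-\frac2{m^2}\,\E\log\cI_m(A,B;1/t)
 =\int_t^\infty\frac{\E\|S-\E[S\mid Y_r]\|_2^2}{m\,r^2}\,dr .
\]
The integrand is at most $\|A\|_2^2/(mr^2)$. By \eqref{eq.mmseJ} and
\eqref{eq.debruijn}, it converges to $R/r-2\cE'(r)$. So the integral converges to
$\bigl[R\log r-2\cE(r)\bigr]_{r=t}^{r=\infty}$.

To evaluate the upper limit, note that $\cE(r)-\frac R2\log r$ is the functional
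defining $\cE$, evaluated at the law of $x/\sqrt r$ under $\sigma_r$. This law is
the limit of $\hat\sigma(W+S/\sqrt r)$. As $r\to\infty$ it converges weakly to
the limit of $\hat\sigma(W)$, because the vector of ordered singular values is
$1$-Lipschitz for $\|\cdot\|_2$. These laws have densities at most $1/\pi$ and
bounded second moments, so the logarithms are uniformly integrable. Hence
$\cE(r)-\frac R2\log r\to\cE_0$, and the expectation has the stated limit.

Finally, $\log\cI_m(A,B;1/t)$ is a Lipschitz function of $W$ with constant
$m\|A\|_2/\sqrt t$. By the Gaussian Poincar\'e inequality its variance is at most
$m\|A\|_2^2/t=O(m^2)$. This gives convergence in $L^2$ after division by $m^2$.
\end{proof}

\appendix

\section{Regularity of the limiting density}\label{app.reg}

For fixed $t$, the bound and the continuous boundary values in
Lemma~\ref{lem.reg} are due to Dozier and Silverstein \cite{DS2}. We give a
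direct proof, in the spirit of Biane \cite{Biane}, which also yields continuity
in $t$.

\begin{proof}[Proof of Lemma~\ref{lem.reg}]
Write $z=x+i\eta$, $g=g_t(z)$ and $\gamma=-\Im g>0$. Then
$\Im\omega_2\ge\Im\omega_1>t\gamma$. Let $a=(\omega_2-\lambda^2/\omega_1)^{-1}$
and $c=\lambda a/\omega_1$, so that \eqref{eq.DS} reads $g=\int a\,d\nu$. We have
\[
 -\Im a=|a|^2\Im\omega_2+|c|^2\Im\omega_1\ge t\gamma\,(|a|^2+|c|^2).
\]
Integrating and dividing by $\gamma$ gives
\begin{equation}\label{eq.ac}
 t\int(|a|^2+|c|^2)\,d\nu\le1 .
\end{equation}
By Cauchy--Schwarz, $|g|\le t^{-1/2}$. By Stieltjes inversion, $\sigma_t$ has a
density bounded by $1/(\pi\sqrt t)$.

Next differentiate \eqref{eq.DS} in $z$. Since
$\partial a/\partial\omega_2=-a^2$ and $\partial a/\partial\omega_1=-c^2$,
\[
 g'\cdot\Bigl[1-t\int(a^2+c^2)\,d\nu\Bigr]
 =-\int(a^2+c^2)\,d\nu-\frac{t\alpha}{z^2}\int a^2\,d\nu .
\]
By \eqref{eq.ac}, the right-hand side has modulus at most $1/t+\alpha/|z|^2$, and
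the real part of the bracket is at least
\[
 t\int(|a|^2-\Re a^2)\,d\nu=2t\int(\Im a)^2\,d\nu\ge2t\gamma^2 .
\]
Also $\gamma=\eta\int|z-y|^{-2}d\sigma_t(y)\ge\eta|g'|$. Combining these bounds,
\[
 2t\,\eta^2\,|g'|^3\le\frac1t+\frac\alpha{|z|^2}.
\]
Thus $|g_t'(x+i\eta)|\le C\eta^{-2/3}$, locally uniformly in $t>0$ and $x\neq0$.

This bound is integrable at $\eta=0$, so $g_t(x+i\eta)$ converges as
$\eta\downarrow0$, locally uniformly in $t>0$ and $x\ne0$. For fixed $\eta$ it is
jointly continuous in $(t,x)$, because changing $t$ to $t'$ moves each $y_i$ by
at most $|\sqrt t-\sqrt{t'}|\,\|W\|_\op$. The limit is therefore jointly
continuous, and its imaginary part is $-\pi\rho_t$. Integrating $g_t'$ from $x$
up to height $|x-x'|$, across, and down to $x'$ shows that $\rho_t$ is locally
H\"older continuous of order $1/3$ away from zero. By the Sokhotski--Plemelj
formula, the principal value $h_t(x)$ exists and is the real part of the limit.
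\end{proof}

\section{The smallest singular value}\label{app.small}

The idea of testing the inverse against a single vector comes from \cite{SST}.

\begin{proof}[Proof of Lemma~\ref{lem.small}]
Let $d$ be the distance from the first row of $Y$ to the span of the other rows,
and let $\theta$ be the first coordinate of $u_1$. Then
\[
 d^{-2}=\bigl[(YY^T)^{-1}\bigr]_{11}\ge\theta^2/y_1^2 .
\]
Put $n=p-m+1$ and $k=\lfloor n/4\rfloor$, and take $m$ large enough that $k\ge2$.
Given $S$ and the other rows, $md^2/t$ is a noncentral $\chi^2$ variable with $n$
degrees of freedom. It is stochastically larger than a central one, so
\[
 \E\,d^{-2k}\le\Bigl(\frac mt\Bigr)^k\prod_{j=1}^k\frac1{n-2j}
 \le\Bigl(\frac m{t(n-2k)}\Bigr)^k .
\]
By (A1), the vector $u_1$ is, up to sign, uniform on the sphere and independent
of $y_1$. Hence
\[
 \E\,\theta^{2k}=\prod_{j=1}^k\frac{2j-1}{m+2j-2}
 \ge\frac{k!}{(m+2k)^k}\ge\Bigl(\frac k{e(m+2k)}\Bigr)^k .
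\]
By Jensen's inequality and independence,
\[
 \bigl(\E\,y_1^{-4}\bigr)^{1/2}\le\bigl(\E\,y_1^{-2k}\bigr)^{1/k}
 \le\Bigl(\frac{\E\,d^{-2k}}{\E\,\theta^{2k}}\Bigr)^{1/k}
 \le\frac{e\,m\,(m+2k)}{t\,k\,(n-2k)} .
\]
The last expression stays bounded because $n/m\to\alpha>0$.
\end{proof}

\end{document}
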